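\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Time Stamps and Inference under Feedback]{Inference for Linear Functionals under Feedback:\\ Reversed SGD and a Sharp Threshold for the Number of Time Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For i.i.d.\ data, online least-squares SGD gives confidence intervals for a linear functional of the regression vector when $t\gtrsim d^{1+\delta}$, and the order of the observations carries no information. We determine how much of the order is needed when the covariates may depend on past responses in an unknown way. Suppose that the conditional second-moment matrix of each covariate has spectrum in $[1,\kappa]$, and that the analyst learns only to which of $K$ consecutive periods each observation belongs. For $t\ge d\log^4d$, we prove that the minimax mean squared error is $(1+d\rho^{2K})/t$ up to a factor of order $\log d$. Here $\rho=(\kappa-1)/(\kappa+1)$ is the contraction factor of gradient descent. Root-$t$ inference has a \emph{sharp threshold} at $K_*=\log d/(2\log(1/\rho))$ periods. Above it, the minimax risk is asymptotic to $K/((K-K_*)t)$, and \emph{mini-batch SGD run backwards in time attains this constant}. The case $K=1$ shows that every estimator that ignores the order loses a factor of nearly $d$, even in a two-stage experiment. For sub-Gaussian covariates we locate the threshold between $K_*/2$ and $K_*$.
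\end{abstract}

\maketitle

\section{Introduction}

Agrawalla, Balasubramanian and Ghosal \cite{ABG} proved that a linear functional of the online least-squares SGD iterate is asymptotically normal around its target once the number $t$ of observations exceeds $d^{1+\delta}$, where $d$ is the dimension. Their observations are i.i.d., and the linear model may be misspecified. Bias-corrected least squares had required $t\gtrsim d^{3/2}$ \cite{CKR}. The gain comes from visiting the observations one after another, which turns the error of SGD into a martingale.

This raises a basic question. Is it a statistical advantage to process data in order, or only a computational one? For i.i.d.\ data it can only be computational, because the unordered sample is sufficient. But many streams are not i.i.d. In adaptive experiments, recommendation logs and economic time series, later covariates react to earlier responses, often by a rule that the analyst does not know. We call this \emph{feedback}. Under feedback the order may carry information, and we ask how much.

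We consider a stream $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le t$, with
\[
Y_i=\ip{X_i}{\beta^*}+\epsilon_i,\qquad \E[\epsilon_iX_i\mid\text{past}]=0,\qquad I\preceq\E[X_iX_i^\top\mid\text{past}]\preceq\kappa I .
\]
The target is $\ip a{\beta^*}$ for a given unit vector $a$. Cut the stream into $K$ consecutive \emph{periods} of equal length. The \emph{$K$-stamped data} consist of the $K$ periods in their true order, each given as an unordered multiset. Feedback may act both within and between periods.

This describes records that carry only a date. It also describes a large class of methods. Least squares, ridge regression, M-estimators, their jackknife, bootstrap and U-statistic corrections, and SGD on shuffled data all use only $1$-stamped data. Cross-fitting over $K$ consecutive folds, with symmetric fits in each fold, and SGD with $K$ consecutive mini-batches use only $K$-stamped data. The case $K=t$ is full knowledge of the order.

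\medskip
\textbf{Our Contributions.} Put
\begin{equation}\label{eq:Kstar}
\rho:=\frac{\kappa-1}{\kappa+1},\qquad K_*:=\frac{\log d}{2\log(1/\rho)},\qquad\text{so that }d\rho^{2K_*}=1 .
\end{equation}

\begin{enumerate}[leftmargin=0.3in]
\item We find the minimax mean squared error $\cR_K$ over all estimators based on $K$-stamped data (Theorem~\ref{thm:main}).

\smallskip\noindent\textbf{\emph{Informal Statement.}} \emph{Let $d\to\infty$ with $t\ge d\log^4d$ and $K/K_*\to x$. Then}
\[
t\,\cR_K=d^{\,1-x+o(1)}\quad\text{\emph{if} }x\le1,\qquad\qquad t\,\cR_K\to\frac{x}{x-1}\quad\text{\emph{if} }x>1 .
\]
Without the order, one coefficient is almost as hard to estimate as the whole vector. Each further period multiplies the error by the rate of gradient descent. Beyond the threshold, the cost of feedback is the loss of $K_*$ periods of data.

\item The upper bounds are attained by one pass of mini-batch SGD from the last period to the first, started at the least-squares estimate. This method is asymptotically minimax above the threshold, including the constant. It gives confidence intervals of length $O(t^{-1/2})$ that are valid uniformly over all feedback rules. Below the threshold no such intervals exist (Theorem~\ref{thm:ci}).

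\item The phenomenon persists for Gaussian errors and sub-Gaussian covariates, and hence under the moment conditions of \cite{ABG}. For that smaller class the threshold lies between $K_*/2$ and $K_*$ (Theorem~\ref{thm:dense}).
\end{enumerate}

The main new ingredient is the lower bound. We construct feedback rules that move $\beta^*$ while leaving the law of the $K$-stamped data almost unchanged. They update the sampling probabilities only once inside each period. For $K=1$ they are experiments with a pilot stage and a main stage whose records have been pooled.

\subsection{Related Works}

\textbf{Growing-dimensional inference for i.i.d.\ data.} After \cite{CKR,ABG}, Chang and Kuchibhotla \cite{CK} obtained efficient inference for projection parameters in nearly linear dimension by higher-order debiasing. Lu \cite{Lu} studies optimal rates for a linear functional when $d$ is proportional to $t$. These works assume independence. Our lower bound shows that no order-blind debiasing can extend root-$t$ guarantees to feedback, at any polynomial growth of $d$.

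\textbf{Inference under feedback.} The classical fixed-dimensional theory is due to Lai and Wei \cite{LW}. Feedback biases sample means in bandits \cite{Nie}, and it biases least squares with many regressors \cite{MS}. Known corrections use logged sampling probabilities \cite{Hadad}, known batches within which nothing adapts \cite{ZJM}, a linear model of the feedback \cite{MS}, or a small number of adaptive coordinates \cite{Lin}. For SGD with dependent data, see also \cite{SZZ}.

The closest algorithm is the $W$-decorrelation of Deshpande, Mackey, Syrgkanis and Taddy \cite{DMST}. They correct least squares with non-anticipating weights, and they observe that this is implicit SGD run in reverse. The idea was developed further in \cite{DJM,Khamaru}, and reverse replay also appears in \cite{Kowshik}. Our estimator is a mini-batch form of it. What is new on that side is the analysis in terms of $K$ and the exact constant.

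\textbf{Lower bounds under feedback.} Khamaru et al.\ \cite{Khamaru} and Lattimore \cite{Lat} show that unrestricted adaptivity can cost a factor $d$ even when the order is known. They impose no conditioning assumption on the individual steps. In our class the risk with known order is $(1+o(1))/t$, so the whole loss is due to the missing order. To our knowledge, the dependence of the risk on what is known about the order has not been studied before. Our construction draws on two earlier ideas. One is to perturb a sampling rate and a mean with a common random sign in each of many cells \cite{Robins}. The other is that the laws allowed by unrestricted feedback are described by linear constraints, as in the analysis of panel data \cite{BDG}.

\section{Minimax Risk for a Linear Functional with $K$ Time Stamps}\label{sec:main}

We give the assumptions first, then an upper and a lower bound, and then the main theorem. We write $|\cdot|$ for the Euclidean norm and $\|U\|_p=(\E|U|^p)^{1/p}$.

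\subsection{Assumptions}

Fix $\kappa>1$ and a constant $B\ge1$ that is sufficiently large in terms of $\kappa$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $B$. Throughout,
\[
t\ge d\log^4d,\qquad m:=t/K\text{ is an integer},\qquad |a|=1 .
\]

\begin{assumption}\label{ass}
The stream is adapted to a filtration $(\mathcal F_i)$. Write $\E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and put $\epsilon_i:=Y_i-\ip{X_i}{\beta^*}$ and $A_i:=\E_{i-1}[X_iX_i^\top]$. Almost surely, for every $i$:
\begin{itemize}[leftmargin=0.35in]
\item[(i)] \textbf{Sequential Orthogonality.} $\E_{i-1}[\epsilon_iX_i]=0$.
\item[(ii)] \textbf{Conditioning.} $I\preceq A_i\preceq\kappa I$.
\item[(iii)] \textbf{Noise Level.} $\E_{i-1}[\epsilon_i^2X_iX_i^\top]\preceq A_i$.
\item[(iv)] \textbf{Parameter and Moment Bounds.} $|\beta^*|\le B$, and for all unit vectors $u$,
\begin{align*}
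\E_{i-1}\big[|X_i|^2\ip u{X_i}^2\big]&\le Bd, & \E_{i-1}\big[|X_i|^4\ip u{X_i}^4\big]&\le Bd^3,\\
\E_{i-1}\big[\epsilon_i^4\ip u{X_i}^4\big]&\le Bd, & \E_{i-1}\big[\epsilon_i^4|X_i|^4\big]&\le Bd^2 .
\end{align*}
\end{itemize}
\end{assumption}

Let $\mathcal P$ be the set of laws that satisfy Assumption~\ref{ass}, and define
\[
\cR_K:=\inf_{\hat\psi}\ \sup_{P\in\mathcal P}\ \E_P\big(\hat\psi-\ip a{\beta^*}\big)^2 .
\]
The infimum runs over all, possibly randomized, functions of the $K$-stamped data.

\medskip\noindent\textbf{Comparison with the i.i.d.\ setting.} For i.i.d.\ data, (i) just says that $\beta^*$ is the projection parameter, so misspecification is allowed. The moment bounds in (iv) hold if $\epsilon_i$ and all $\ip u{X_i}$ have bounded conditional eighth moments, as in \cite{ABG}. They also hold if $|X_i|^2=O(d)$ and $\epsilon_i$ has a bounded fourth moment given $X_i$ and the past, as is usual for bandits. The units in (ii) and (iii) are a normalization. With lower eigenvalue bound $\lambda$ and noise level $\sigma^2$, all risks are multiplied by $\sigma^2/\lambda$.

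\subsection{Upper and Lower Bounds}\label{sec:bounds}

\textbf{Definition of the estimator.} Let $b:=m\lceil K/\log^2d\rceil$ and $n:=\lfloor t/b\rfloor$. Cut the first $nb$ observations into consecutive batches $I_1,\dots,I_n$ of size $b$. Each batch is a union of periods. If $K\le\log^2d$, the batches are the periods themselves. Set
\[
\ell:=\min\{n,\lceil K_*\rceil\},\qquad n_0:=n-\ell,\qquad w_k:=\kappa+n_0-k\quad(0\le k\le n_0),\qquad V:=\frac1{bw_0},
\]
and take the step sizes
\[
\eta_k:=\frac1{w_{k-1}}\quad(1\le k\le n_0),\qquad\qquad \eta_k:=\frac2{\kappa+1}\quad(n_0<k\le n).
\]
Let $\theta_n$ be the least-squares estimate from all the data if $t^{-1}\sum_iX_iX_i^\top\succeq I/2$, and let $\theta_n=0$ otherwise. Run SGD \emph{backwards in time}:
\begin{equation}\label{eq:sgd}
\theta_{k-1}:=\theta_k+\frac{\eta_k}{b}\sum_{i\in I_k}X_i\big(Y_i-\ip{X_i}{\theta_k}\big),\qquad k=n,n-1,\dots,1 .
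\end{equation}
The output is $\hat\theta:=\theta_0$. It is a function of the $K$-stamped data and does not depend on $a$. The backward pass takes $O(td)$ operations.

\begin{theorem}\label{thm:upper}
For $d\ge C$ and every law in $\mathcal P$,
\[
\big\|\ip a{\hat\theta-\beta^*}\big\|_2\le\sqrt{V\Big(1+\frac C{\log d}+\frac C{w_0}\Big)}+\frac{C\rho^{\ell}}{w_0}\sqrt{\frac dt}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The next bound applies to every estimator.

\begin{theorem}\label{thm:lower}
For $d\ge C$, every integer $0\le L\le\min\{K,K_*\}$ and every $\Lambda\in[4,d]$,
\[
\sqrt{t\,\cR_K}\ \ge\ \frac{1-2/\Lambda}{\sqrt{1-L/K}+C\Lambda^{3/2}\rho^{-L}\sqrt{(\log d)/d}}-\frac2{\sqrt\Lambda}\,.
\]
The bound holds already on the subclass in which $|X_i|^2\le\kappa d$ and each $\epsilon_i$ is standard normal and independent of $X_i$ and the past.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides a shift of the parameter during the last $L$ periods. Together, the two bounds give the main result.

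\begin{theorem}\label{thm:main}
For $d\ge C$ and all $K$,
\begin{equation}\label{eq:main}
c\Big(1+\frac{d\rho^{2K}}{\log d}\Big)\ \le\ t\,\cR_K\ \le\ C\big(\log d+d\rho^{2K}\big).
\end{equation}
Moreover, let $d\to\infty$ and $K/K_*\to x\in[0,\infty]$.
\begin{itemize}[leftmargin=0.35in]
\item[(a)] If $x\le1$, then $t\,\cR_K=d^{1-x+o(1)}$ and $t\,\cR_K\to\infty$.
\item[(b)] If $x>1$, then $t\,\cR_K\to(1-1/x)^{-1}$.
\end{itemize}
All the upper bounds are attained by $\ip a{\hat\theta}$. In particular, $\cR_K=O(1/t)$ if and only if $\liminf K/K_*>1$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Either $n=K$, or $K>\log^2d$ and $n\ge\lfloor\frac12\log^2d\rfloor$. Let $d$ be large.

If $K\le K_*$, then $\ell=n=K$, $w_0=\kappa$ and $tV=K/\kappa\le C\log d$. If $K>K_*$, then $\ell=\lceil K_*\rceil$. In that case $d\rho^{2\ell}\le1$ and $tV\le(n+1)/(n-\ell+1)\le\ell+1$. In both cases Theorem~\ref{thm:upper} gives the upper bound in \eqref{eq:main}.

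If $x>1$, then $n/K_*\to x$. Hence
\begin{equation}\label{eq:super}
w_0\to\infty,\qquad d\rho^{2\ell}\le1,\qquad tV\to(1-1/x)^{-1}.
\end{equation}
This gives the upper bound in (b).

\emph{Lower bounds.} Theorem~\ref{thm:lower} with $L=0$ and $\Lambda=100$ gives $\sqrt{t\cR_K}\ge1/2$ for large $d$. If $K\le K_*$, the choice $L=K$, $\Lambda=4$ gives $\sqrt{t\cR_K}\ge c\rho^K\sqrt{d/\log d}-1$. These two inequalities prove the lower bound in \eqref{eq:main}. Since $d\rho^{2K}=d^{1-K/K_*}$, the first claim in (a) follows.

Finally let $x\ge1$, and take $L=\lfloor(1-\gamma)K_*\rfloor$ with $\gamma\in(0,1)$. Then $\rho^{-L}\le d^{(1-\gamma)/2}$. Letting $d\to\infty$ and then $\Lambda\to\infty$ yields
\[
\liminf t\,\cR_K\ge\big(1-(1-\gamma)/x\big)^{-1}.
\]
Letting $\gamma\to0$ completes (b) and gives divergence at $x=1$. The last sentence of the theorem follows by passing to subsequences.
\end{proof}

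\noindent\textbf{Remark 1 (Order-blind methods).} For $K=1$, the theorem gives $cd/(t\log d)\le\cR_1\le Cd/t$. Thus no symmetric bias correction improves on the trivial bound $d/t$ by more than a logarithm. The same holds for every fixed number of consecutive folds. On the other hand, any $K\gg\log d$ is asymptotically as good as the full order.

\medskip\noindent\textbf{Remark 2 (Stratified experiments).} The hard instance has a familiar form. Units fall uniformly into $d$ strata, and each is treated with an unrecorded probability in $[1/\kappa,1]$ that adapts to past outcomes. The mean treated outcome in the population is $\sqrt\kappa\,\ip a{\beta^*}$. The proof of the lower bound reveals the strata of all units to the analyst. So Theorem~\ref{thm:main} also gives the minimax risk for this problem, multiplied by $\kappa$.

\medskip\noindent\textbf{Remark 3 (Unequal periods).} A different placement of the $K$ periods does not lower the threshold. For arbitrary fixed period lengths, the same proof gives $t\cR_K\ge c\,d\rho^{2K}/\log^2d$. See the end of Appendix~\ref{app:lower}.

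\medskip\noindent\textbf{Remark 4 (The rule is unknown).} The supremum in $\cR_K$ is over pairs of a parameter and a sampling rule. Our hard rules react to the past errors $Y_i-\ip{X_i}{\beta^*}$. For each fixed $\beta^*$ this is an ordinary rule based on past observations. If $A_i$ were stored with each record, the symmetric statistic $t^{-1}\sum_ia^\top A_i^{-1}X_iY_i$ would be unbiased. Time stamps are therefore a substitute for logging the rule.

\subsection{Light-Tailed Covariates}

The covariates behind Theorem~\ref{thm:lower} are sparse, so their directional moments grow with $d$. The next theorem removes this feature, at the price of replacing $d$ by about $\sqrt d$. Let $\mathcal P_{\rm sg}\subset\mathcal P$ consist of the laws in which each $\epsilon_i$ is standard normal and independent of $X_i$ and the past, and
\[
\E_{i-1}e^{\ip u{X_i}}\le e^{\kappa|u|^2/2}\qquad\text{for all }u\in\mathbb R^d .
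\]
We say that a law has \emph{no feedback} if the whole error sequence is independent of the whole covariate sequence.

\begin{theorem}\label{thm:dense}
Let $d\ge C$ and $K\le K_*$. There are a number $s>0$ with
\[
t\,s^2\ge c\,K^{-5/2}\sqrt d\,\rho^{2K}
\]
and two priors on $\mathcal P_{\rm sg}$ with the following properties. Under the first there is no feedback and $\ip a{\beta^*}=0$. Under the second, $\ip a{\beta^*}=s$. The two resulting laws of the $K$-stamped data are within total variation distance $1/10$.
\end{theorem}

The proof is in Appendix~\ref{app:dense}. By Le Cam's two-point argument, the minimax risk over $\mathcal P_{\rm sg}$ is at least $s^2/10$. Hence root-$t$ estimation over $\mathcal P_{\rm sg}$ is impossible if $\limsup K/K_*<1/2$. By Theorem~\ref{thm:main} it is possible if $\liminf K/K_*>1$.

\section{Confidence Intervals}\label{sec:ci}

Under feedback the quadratic variation of the error need not concentrate, so a normal limit cannot be expected in general. Our step sizes keep it below the known number $V$, up to a negligible term. This suffices for inference.

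\begin{theorem}\label{thm:ci}
Let $d\to\infty$ and fix $\alpha\in(0,1/2)$.
\begin{itemize}[leftmargin=0.35in]
\item[(a)] \textbf{Above the threshold.} If $\liminf K/K_*>1$, then the interval
\[
\ip a{\hat\theta}\pm\Phi^{-1}(1-\alpha/4)\sqrt V
\]
has length $O(t^{-1/2})$. It covers $\ip a{\beta^*}$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal P$. Here $\Phi$ is the standard normal distribution function.
\item[(b)] \textbf{Below the threshold.} Let $\limsup K/K_*<1$, and take any interval based on the $K$-stamped data that has this uniform coverage. Under some law in $\mathcal P$ with no feedback, its length exceeds $c\rho^K\sqrt{d/(t\log d)}$ with probability at least $1-2\alpha-o(1)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:ci}.

\medskip\noindent\textbf{Remark 5 (Length of the interval).} At level $95\%$, the multiplier in (a) is about $2.24$ instead of $1.96$. The procedure uses the bounds in Assumption~\ref{ass}(ii)--(iii) and nothing else about the feedback. Part (b) shows that one cannot avoid the loss by first testing for feedback. A valid interval must be long even on data that have none.

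\section{Conclusion}

Under feedback, the order of the observations is worth a factor of nearly $d$ in the risk of one linear functional. The number of time stamps needed for root-$t$ inference is asymptotic to $\log d/(2\log(1/\rho))$, and reversed mini-batch SGD uses them optimally. The linear convergence rate of gradient descent is thus a statistical limit for all estimators in this model.

We have not settled the following points.
\begin{itemize}[leftmargin=0.25in]
\item Below the threshold, the two bounds in \eqref{eq:main} differ by a factor $\log d$.
\item For sub-Gaussian covariates, we know the threshold only within a factor of two.
\item The step sizes use known eigenvalue bounds, and we do not know the cost of adapting to them.
\end{itemize}

\appendix

\section{Proof Steps for the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

We start from an experiment $\PP_0$ without feedback. We then perturb the prior on the parameter and the sampling rule at the same time. The two perturbations are chosen so that, over the last $L$ periods, their effects cancel once the order within periods is forgotten. In this appendix $\beta$ denotes the random parameter and $\E_0$ is expectation under $\PP_0$.

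\subsection*{Step 1: An experiment without feedback}

Choose an orthonormal basis $e_1,\dots,e_d$ with $a=d^{-1/2}\sum_je_j$, and call its indices \emph{arms}. Put $k_0=K-L$ and $\tau=1/(\Lambda t)$. If $L\ge1$, also put
\[
\vartheta=\frac1{4L},\qquad q(1)=\frac1\kappa,\quad q(-1)=1,\qquad\bar q(v)=\vartheta+(1-\vartheta)q(v),\qquad r=\frac{1-\bar q(1)}{1+\bar q(1)}=\frac{(1-\vartheta)\rho}{1+\vartheta\rho}.
\]
Then $(1-2\vartheta)\rho\le r\le\rho$, so $r^L\ge\rho^L/2$. When $L=0$, read $r^L=1$. If a sign $v$ equals $1$ with probability $(1+r)/2$, then
\begin{equation}\label{eq:sign}
\E[v]=r,\qquad\E[v\,\bar q(v)]=0 .
\end{equation}

Under $\PP_0$, draw $\beta\sim N(0,\tau I)$. Observation $i$ picks an arm $J_i$ uniformly at random and is then declared active or inactive. We set $X_i=\sqrt{\kappa d}\,e_{J_i}$ if it is active and $X_i=0$ otherwise. The response is $Y_i=\ip{X_i}\beta+\epsilon_i$, with a fresh standard normal $\epsilon_i$. Activity is decided as follows.
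\begin{itemize}[leftmargin=0.25in]
\item In a period $k\le k_0$, each observation is active with probability $1/\kappa$.
\item In a period $k>k_0$, first draw $N_k\sim\mathrm{Bin}(m,\vartheta)$. The first $N_k$ observations, called \emph{scouts}, are all active. Next draw independent signs $v_{k1},\dots,v_{kd}$ with mean $r$. Each remaining observation $i$ of the period is active with probability $q(v_{kJ_i})$.
\end{itemize}

Let $\mathcal F_{i-1}$ contain everything drawn before observation $i$. Then $A_i$ is diagonal with entries in $\{1,\kappa\}$, and $|X_i|^2\le\kappa d$. So for every fixed $\beta$ with $|\beta|\le B$, Assumption~\ref{ass} holds provided $B\ge3\kappa^4$. \emph{This remains true if the signs are drawn with any probabilities that depend on the past.}

List each period in a uniformly random order. Let $\cO$ consist of the listed records $(J_i,X_i,Y_i)$ together with all the signs. The $K$-stamped data are a function of $\cO$. Because $N_k$ is binomial, the listed records of a period $k>k_0$ are i.i.d.\ under $\PP_0$ given $\beta$ and the signs. Each carries an unobserved label, which is ``scout'' with probability $\vartheta$.

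\subsection*{Step 2: A perturbation that disappears with the order}

Fix an arm $j$, and drop $j$ from the notation except in $\beta_j=\ip\beta{e_j}$. Let $T_k$ be the sum of $\epsilon_i\ip{X_i}{e_j}$ over period $k$. Let $T_k'$ be the same sum over the scouts of that period, and put
\[
S_k=-\frac{\beta_j}\tau+\sum_{l\le k}T_l .
\]
For a number $\Delta>0$ to be chosen, define
\[
\Delta_{k_0}=\Delta,\qquad\Delta_k=\Delta_{k-1}\,v_k/r\quad(k>k_0).
\]
Note that $|\Delta_k|$ is deterministic. Now set $D=\sum_{k=k_0}^KD_k$, where
\begin{equation}\label{eq:D}
D_{k_0}=\frac{\Delta\beta_j}\tau,\qquad D_k=-(\Delta_k-\Delta_{k-1})S_{k-1}-\Delta_k\,\bar q(v_k)\,\frac{T_k'}\vartheta\quad(k>k_0).
\end{equation}
For $k>k_0$, the variable $D_k$ depends only on $v_k$ and on what was drawn before the signs of period $k$. By the two identities in \eqref{eq:sign}, \emph{its average over $v_k$ is zero}.

\begin{lemma}\label{lem:cancel}
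We have $\E_0[D\mid\cO]=\Delta\,\E_0\big[\sum_{k\le k_0}T_k\mid\cO\big]$. Consequently $\|\E_0[D\mid\cO]\|_2\le\Delta\sqrt{k_0m}$.
\end{lemma}

\begin{proof}
Given $(\beta,\cO)$, an active record on arm $j$ in a period $k>k_0$ is a scout with probability $\vartheta/\bar q(v_k)$. Inactive records contribute nothing to $T_k$ or $T'_k$. Therefore $\E_0[T_k'\mid\beta,\cO]=\vartheta T_k/\bar q(v_k)$, and
\[
\E_0[D_k\mid\beta,\cO]=-(\Delta_k-\Delta_{k-1})S_{k-1}-\Delta_kT_k=\Delta_{k-1}S_{k-1}-\Delta_kS_k .
\]
The sum telescopes:
\[
\E_0[D\mid\beta,\cO]=\frac{\Delta\beta_j}\tau+\Delta S_{k_0}-\Delta_KS_K=\Delta\sum_{k\le k_0}T_k-\Delta_KS_K .
\]
Here $\Delta_K$ is a function of $\cO$. Also $S_K$ is the derivative in $\beta_j$ of the log posterior density of $\beta$ given $\cO$, which is Gaussian. So $\E_0[S_K\mid\cO]=0$, and the identity follows. In the first $k_0$ periods $A_i=I$, so $\E_0(\sum_{k\le k_0}T_k)^2=k_0m$.
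\end{proof}

\subsection*{Step 3: Turning the perturbation into feedback}

To use $D$ in a density we must truncate it. Let $U_{k_0}=|\beta_j|/\tau$, and let $U_k=|S_{k-1}|+|T_k'|/\vartheta$ for $k>k_0$. Then $|D_k|\le2|\Delta_k|U_k$.

Under $\PP_0$, condition on the arms, labels and activity indicators. Then $S_{k-1}$ and $T_k'/\vartheta$ are centered Gaussians. Their variances are at most
\[
\Lambda t+\kappa dN\quad\text{and}\quad\kappa dN'/\vartheta^2,\qquad\text{where }N\sim\mathrm{Bin}(t,1/d),\quad N'\sim\mathrm{Bin}(m,\vartheta/d).
\]
A binomial variable with mean $\nu$ has $L^2$ norm at most $\nu+1$. It exceeds $2\nu+C\log d$ with probability at most $d^{-9}$. Moreover,
\begin{equation}\label{eq:counts}
m/\vartheta=4Lm\le4t,\qquad d(\log d)/\vartheta^2\le Cd\log^3d\le Ct .
\end{equation}
Hence there is a constant $C_1$ such that $G:=C_1\sqrt{\Lambda t\log d}$ satisfies
\begin{equation}\label{eq:tails}
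\|U_k\|_4\le G,\qquad\PP_0(U_k>G)\le d^{-8}\qquad(k_0\le k\le K).
\end{equation}

Choose $\Delta=r^L(1-\rho)/(2\Lambda G)$, and put $s=\sqrt d\,\Delta$. Since $r\le\rho$ and $r^L\ge\rho^L/2$,
\begin{equation}\label{eq:s}
2G\sum_{k=k_0}^K|\Delta_k|\le\frac1\Lambda,\qquad s\ge c\,\rho^L\sqrt{\frac d{\Lambda^3\,t\log d}} .
\end{equation}
Let $D_k^*=D_k\mathbf 1\{U_k\le G\}$ and $D^*=\sum_kD_k^*$. By \eqref{eq:tails}, \eqref{eq:s} and H\"older's inequality,
\begin{equation}\label{eq:trunc}
\sum_k|D_k^*|\le1/\Lambda,\qquad\|D-D^*\|_2\le d^{-2}.
\end{equation}
The variable $D^*_{k_0}$ is odd in $\beta_j$, so it has mean zero. For $k>k_0$, the variable $U_k$ is fixed before $v_k$ is drawn, so $D_k^*$ still averages to zero over $v_k$.

Restore the arm index. For $|h|\le1$ define
\[
\frac{d\PP_h}{d\PP_0}=\prod_{j=1}^d(1+hD_j^*)=\prod_{j=1}^d(1+hD^*_{k_0,j})\ \prod_{k>k_0}\prod_{j=1}^d\Big(1+\frac{hD^*_{k,j}}{1+h\sum_{k_0\le l<k}D^*_{l,j}}\Big).
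\]
The first product on the right changes only the prior of $\beta$. The factor with index $(k,j)$ is positive, depends only on $v_{kj}$ and the earlier history, and has mean one in $v_{kj}$. So it changes only the conditional law of $v_{kj}$.

Thus $\PP_h$ is the scheme of Step~1 with another prior and with sign probabilities that depend on the past. In particular, $\PP_h(\cdot\mid\beta)\in\mathcal P$ whenever $|\beta|\le B$, and the errors remain fresh standard normals.

Under $\PP_h$ the $\beta_j$ are independent. They have second moment $\tau$ and mean $c_1h\Delta$, where
\[
c_1=\E\big[Z^2\mathbf 1\{|Z|\le C_1\sqrt{\log d}\}\big]\in[1-1/d,1],\qquad Z\sim N(0,1).
\]
Therefore, under $\PP_h$,
\begin{equation}\label{eq:target}
\big\|\ip a\beta-c_1sh\big\|_2\le\sqrt\tau .
\end{equation}

\subsection*{Step 4: The information left in the stamped data}

Under $\PP_0$, condition on the arms of all listed records. The variables that belong to different arms are then independent; for arm $j$ these are $\beta_j$, its signs, and the labels, activity indicators and errors of its records. Each $D_j^*$ is a function of the variables of arm $j$ and has conditional mean zero.

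It follows that the density of $\cO$ under $\PP_h$ with respect to $\PP_0$ is $\prod_j(1+h\bar D_j)$, where $\bar D_j=\E_0[D^*_j\mid\cO]$. It also follows that the Fisher information $\mathcal I(h)$ of $\cO$ is a sum over arms. By Lemma~\ref{lem:cancel} and \eqref{eq:trunc},
\begin{equation}\label{eq:fisher}
\mathcal I(h)=\sum_{j=1}^d\E_0\frac{\bar D_j^2}{1+h\bar D_j}\le\frac{\big(s\sqrt{k_0m}+d^{-3/2}\big)^2}{1-1/\Lambda}\,.
\end{equation}

\subsection*{Step 5: Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat\psi$ be an estimator with worst-case risk $R$. We may clip it to $[-B,B]$. Give $h$ the prior density $\cos^2(\pi h/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality \cite{GL} states that every estimator $\hat h$ satisfies
\[
\E(\hat h-h)^2\ge\big(\sup_h\mathcal I(h)+\pi^2\big)^{-1}.
\]
Apply it to $\hat h=\hat\psi/(c_1s)$. By \eqref{eq:fisher} and $\Lambda\le d$,
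\[
\|\hat\psi-c_1sh\|_2\ge\frac{c_1\sqrt{1-1/\Lambda}}{\sqrt{k_0m}+5/s}\ge\frac{1-2/\Lambda}{\sqrt{k_0m}+5/s}\,.
\]

The density of $\beta$ is at most $2^d$ times that of $N(0,\tau I)$. So for large $d$,
\begin{equation}\label{eq:ball}
\E\big[4|\beta|^2\mathbf 1\{|\beta|>B\}\big]\le4\cdot2^{3d/2}e^{-1/(4\tau)}\le\tau .
\end{equation}
Hence $\|\hat\psi-\ip a\beta\|_2\le\sqrt R+\sqrt\tau$. Combining this with \eqref{eq:target} gives
\[
\sqrt R\ge\frac{1-2/\Lambda}{\sqrt{k_0m}+5/s}-2\sqrt\tau .
\]
Multiply by $\sqrt t$, and use $k_0m/t=1-L/K$ and \eqref{eq:s}.
\end{proof}

For Remark~3 only the cases $L=0$ and $L=K$ are needed. In these cases the period lengths enter only through the first bound in \eqref{eq:counts}. For arbitrary lengths that bound becomes $4Kt$, so it suffices to multiply $G$ by $\sqrt K\le C\sqrt{\log d}$ when $L=K$.

\section{Proof of the Upper Bound (Theorem~\ref{thm:upper})}\label{app:upper}

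We use the Rosenthal--Burkholder inequality for martingale differences $\delta_i$ in a Euclidean space \cite{Pin}. With an absolute constant $C$,
\begin{equation}\label{eq:ros}
\E\Big|\sum_i\delta_i\Big|^4\le C\,\E\Big(\sum_i\E_{i-1}|\delta_i|^2\Big)^2+C\sum_i\E|\delta_i|^4 .
\end{equation}
Note that $b\ge t/\log^2d\ge d\log^2d$ and $n\le\log^2d$.

\subsection*{Step 1: A martingale representation}

Let $\hat A_k$, $\bar A_k$ and $\bar Z_k$ be the averages over $i\in I_k$ of $X_iX_i^\top$, $A_i$ and $\epsilon_iX_i$. Define
\[
u_0=a,\qquad u_k=(I-\eta_k\hat A_k)u_{k-1}.
\]
By \eqref{eq:sgd}, $\theta_{k-1}-\beta^*=(I-\eta_k\hat A_k)(\theta_k-\beta^*)+\eta_k\bar Z_k$. Take the inner product with $u_{k-1}$ and sum over $k$:
\begin{equation}\label{eq:rep}
\ip a{\hat\theta-\beta^*}=M+\ip{u_n}{\theta_n-\beta^*},\qquad M:=\sum_{k=1}^n\sum_{i\in I_k}\frac{\eta_k}b\,\epsilon_i\ip{u_{k-1}}{X_i}.
\end{equation}
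The vector $u_{k-1}$ depends only on earlier batches. By Assumption~\ref{ass}(i), $M$ is therefore a martingale in the true order of the stream, although the algorithm does not know that order. This is the analogue of the representation in \cite{ABG}, where the martingale runs opposite to the SGD pass. Reversing the pass makes it run in real time.

\subsection*{Step 2: The starting point and the contraction}

\begin{lemma}\label{lem:pilot}
$\|\theta_n-\beta^*\|_4\le C\sqrt{d/t}$.
\end{lemma}

\begin{proof}
Let $E$ be the event that $t^{-1}\sum_iX_iX_i^\top\succeq I/2$ fails. Then
\[
|\theta_n-\beta^*|\le2\Big|t^{-1}\sum_i\epsilon_iX_i\Big|+B\mathbf 1_E .
\]
The first term has $L^4$ norm at most $C\sqrt{d/t}$, by \eqref{eq:ros} and Assumption~\ref{ass}.

For $y=1/(2Bd)$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
\[
\E_{i-1}e^{-yX_iX_i^\top}\preceq(1-y+y^2Bd/2)I\preceq e^{-3y/4}I .
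\]
Apply the Golden--Thompson inequality one observation at a time, as in \cite{AW}. This yields $\E\operatorname{tr}\exp(-y\sum_iX_iX_i^\top)\le de^{-3yt/4}$. So $\PP(E)\le de^{-t/(8Bd)}\le C(d/t)^2$, because $t\ge d\log^4d$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $\tilde u_k=(I-\eta_k\bar A_k)u_{k-1}$. Then $\|u_k-\tilde u_k\|_4\le C\eta_k\|u_{k-1}\|_4/\log d$, and
\[
\|u_k\|_4\le\frac{Cw_k}{w_0}\quad(k\le n_0),\qquad\qquad\|u_k\|_4\le\frac{C\rho^{k-n_0}}{w_0}\quad(k\ge n_0).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:ros} to the differences $(X_iX_i^\top-A_i)u_{k-1}$, $i\in I_k$. This gives
\[
\E|(\hat A_k-\bar A_k)u_{k-1}|^4\le Cb^{-4}(b^2d^2+bd^3)\,\E|u_{k-1}|^4 .
\]
The first claim follows because $d/b\le\log^{-2}d$.

On every sample path $I\preceq\bar A_k\preceq\kappa I$. Since $\eta_k\le2/(\kappa+1)$, we have $|\tilde u_k|\le(1-\eta_k)|u_{k-1}|$ and $1-\eta_k\ge\rho$. Hence
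\[
\|u_k\|_4\le(1-\eta_k)\,e^{C\eta_k/\log d}\,\|u_{k-1}\|_4 .
\]
Now $\sum_k\eta_k\le\log w_0+\ell\le C\log d$. Finally, $1-\eta_k$ equals $w_k/w_{k-1}$ for $k\le n_0$ and equals $\rho$ for $k>n_0$.
\end{proof}

By the two lemmas and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\|\ip{u_n}{\theta_n-\beta^*}\|_2\le\frac{C\rho^\ell}{w_0}\sqrt{\frac dt}\,.
\end{equation}

\subsection*{Step 3: The quadratic variation}

Let $\langle M\rangle$ be the sum of the conditional variances of the increments of $M$.

\begin{lemma}\label{lem:qv}
There is a random variable $\Xi\ge0$ with $\langle M\rangle\le V(1+\Xi)$ and $\E\,\Xi\le C/\log d+C/w_0$.
\end{lemma}

\begin{proof}
By Assumption~\ref{ass}(iii), $b\langle M\rangle\le\sum_k\eta_k^2\,u_{k-1}^\top\bar A_ku_{k-1}$. For $w\ge\kappa$, $\eta=1/(w+1)$ and $\lambda\in[1,\kappa]$,
\[
\eta^2\lambda+\frac{(1-\eta\lambda)^2}w-\frac1{w+1}=-\frac{\eta^2(\lambda-1)(w+1-\lambda)}w\le0 .
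\]
Apply this to the eigenvalues of $\bar A_k$ with $w=w_k$. For $k\le n_0$ we get
\[
\eta_k^2\,u_{k-1}^\top\bar A_ku_{k-1}\le\frac{|u_{k-1}|^2}{w_{k-1}}-\frac{|\tilde u_k|^2}{w_k}.
\]
Summing over $k$ shows that $\langle M\rangle\le V(1+\Xi)$, where
\[
\Xi=w_0\sum_{k=1}^{n_0}\frac{\big||u_k|^2-|\tilde u_k|^2\big|}{w_k}+\kappa w_0\sum_{k>n_0}|u_{k-1}|^2 .
\]
By Lemma~\ref{lem:contract}, each of the $n_0\le w_0$ terms in the first sum has expectation at most $C/(w_0^2\log d)$. The second sum has expectation at most $C/w_0^2$.
\end{proof}

Since $\E M^2=\E\langle M\rangle$, Theorem~\ref{thm:upper} follows from \eqref{eq:rep}, \eqref{eq:bias} and Lemma~\ref{lem:qv}.\qed

\section{Proof for the Confidence Intervals (Theorem~\ref{thm:ci})}\label{app:ci}

\begin{proof}[Proof of (a)]
We may pass to a subsequence along which \eqref{eq:super} holds. By \eqref{eq:bias}, the second term in \eqref{eq:rep} is $o(\sqrt V)$ in $L^2$.

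Let $\xi_i$ be the increments of $M/\sqrt V$. Lemma~\ref{lem:contract} gives $\eta_k\|u_{k-1}\|_4\le C/w_0$. So Assumption~\ref{ass}(iv) yields
\[
\sum_i\E\xi_i^4\le CtdV^2\le Cd/t .
\]

Fix $\gamma>0$. Let $M'$ be $M/\sqrt V$ stopped just before its conditional variances add up to more than $1+\gamma$. By Lemma~\ref{lem:qv}, $M'=M/\sqrt V$ with probability $1-o(1)$. Let $Z'=(1+\gamma-\langle M'\rangle)^{1/2}Z$, with $Z$ an independent standard normal. Split $Z'$ into $t$ conditionally i.i.d.\ Gaussian increments. Then $M'+Z'$ is a martingale whose conditional variances add up to exactly $1+\gamma$.

The Heyde--Brown inequality \cite{HB} states that a martingale whose conditional variances add up to one is within Kolmogorov distance $CS^{1/5}$ of $N(0,1)$, where $S$ is the sum of the fourth moments of its increments. So $M'+Z'$ converges in law to $N(0,1+\gamma)$, uniformly over $\mathcal P$.

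Given the stream, $Z'$ is symmetric. Hence
\[
\PP(|M'|>z)\le2\,\PP(|M'+Z'|>z)=4\big(1-\Phi(z/\sqrt{1+\gamma})\big)+o(1).
\]
Let $\gamma\to0$ and take $z=\Phi^{-1}(1-\alpha/4)$.
\end{proof}

\begin{proof}[Proof of (b)]
Use Appendix~\ref{app:lower} with $L=K$ and $\Lambda=4$. Then $k_0=0$ and $s^2/\tau\to\infty$. By \eqref{eq:fisher}, the laws of $\cO$ under $\PP_0$ and $\PP_1$ are within total variation distance $\int_0^1\sqrt{\mathcal I(h)}\,dh=o(1)$.

By \eqref{eq:target} and \eqref{eq:ball}, under $\PP_0$ the interval contains a point within $s/8$ of $0$ with probability at least $1-\alpha-o(1)$. Likewise it contains a point within $s/8$ of $c_1s$ with that probability under $\PP_1$, and hence under $\PP_0$.

So its length exceeds $s/2$ with $\PP_0$-probability at least $1-2\alpha-o(1)$. The same holds under $\PP_0(\cdot\mid\beta)$ for some $\beta$ with $|\beta|\le B$, and this law has no feedback. Conclude by \eqref{eq:s}.
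\end{proof}

\section{Proof for Light-Tailed Covariates (Theorem~\ref{thm:dense})}\label{app:dense}

The $d$ signs of each period are now replaced by one random direction. We build an auxiliary law $\QQ_K$ and compare it with two experiments. Its stamped data are close to those of an experiment without feedback. Its ordered data are close to those of an experiment with feedback and a different target.

\subsection*{Step 1: The covariates}

Put
\[
\vartheta=\frac1{2K},\qquad p=\Big\lfloor\frac{d-1}K\Big\rfloor,\qquad\gamma^2=\frac{2\kappa}{1+\kappa},\qquad\lambda=\frac{1+\kappa}2,\qquad\nu=\frac{\kappa-1}{2\sqrt\kappa}.
\]
Take mutually orthogonal $p$-dimensional subspaces $E_1,\dots,E_K$ of $a^\perp$. For unit vectors $v_k\in E_k$, define
\[
\Delta_0=sa,\qquad\Delta_k=\Delta_{k-1}+\delta_kv_k,\qquad\delta_k=\frac{|\Delta_{k-1}|}{(1-\vartheta)\nu}.
\]
The norms $|\Delta_k|$ do not depend on the directions. Since $1+\nu^{-2}=\rho^{-2}$,
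\[
(1-\vartheta)\rho\le|\Delta_{k-1}|/|\Delta_k|\le\rho .
\]
Write $\sigma_k=|\Delta_k|/\vartheta$. Choose $s$ so that $t\sigma_K^2=c_0\sqrt p$, where $c_0\in(0,1]$ is a small constant. Then $s\ge\rho^K\vartheta\sigma_K/2$, which gives the stated bound on $ts^2$.

Given the directions, we define two laws for a covariate $X$ in period $k$. Let $e=\Delta_{k-1}/|\Delta_{k-1}|$, and write $g=\ip Xe$ and $z=\ip X{v_k}$.
\begin{itemize}[leftmargin=0.25in]
\item Under $\mu_k'$, the coordinate $g$ is uniform on $\{\pm\gamma\}$, and $X-ge$ is an independent $N(0,\kappa(I-ee^\top))$ vector. This law does not depend on $v_k$.
\item The law $\mu_k$ is the same, except that $z$ given $g$ is $N(-\nu g,\lambda)$ instead of $N(0,\kappa)$.
\end{itemize}
The second-moment matrix of $\mu_k'$ has eigenvalues $\gamma^2$ and $\kappa$. That of $\mu_k$, restricted to the span of $e$ and $v_k$, has determinant $\gamma^2\lambda=\kappa$ and trace $\gamma^2(1+\nu^2)+\lambda=1+\kappa$. So both spectra lie in $[1,\kappa]$. Each law is that of a Gaussian vector plus an independent random sign times a fixed vector. Hence both laws, and their mixtures, meet the requirements on covariates in $\mathcal P_{\rm sg}$.

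Define
\[
f_k(X)=-\frac{1-\vartheta}\vartheta\,\frac{d\mu_k}{d\mu_k'}(X)\,\ip X{\Delta_k},\qquad\phi_k(X)=f_k(X)-\ip X{\Delta_k}.
\]
These are functions of $(g,z)$, because $\ip X{\Delta_k}=g|\Delta_{k-1}|+\delta_kz$. As $\lambda<\kappa$, the density ratio has Gaussian decay in $z$, so $|f_k|\le C\sigma_k$. The choice of $\delta_k$ gives
\[
\E_{\mu_k'}[f_k\mid g]=-\frac{1-\vartheta}\vartheta\,g\,\big(|\Delta_{k-1}|-\nu\delta_k\big)=g|\Delta_{k-1}| .
\]
Therefore
\begin{equation}\label{eq:phi}
\E_{\mu_k'}[\phi_k\mid g]=0,\qquad|\phi_k|\le C\sigma_k(1+|z|).
\end{equation}

\subsection*{Step 2: Auxiliary laws}

Period $k$ begins with $N_k\sim\mathrm{Bin}(m,\vartheta)$ scouts drawn from $\mu_k'$. Its other covariates are drawn from $\mu_k$. Let the history $\cH_k$ consist of $\beta$, the directions $v_1,\dots,v_{k-1}$, the counts $N_1,\dots,N_k$, and the ordered observations up to the last scout of period $k$. Let $\cH_{K+1}$ be the complete history.

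For $0\le k\le K$, define a law $\QQ_k$ of $\cH_{k+1}$ as follows. The directions $v_1,\dots,v_k$ are independent and uniform on their spheres. The counts and covariates are drawn as above. Given all of these, $\beta$ and the errors are independent, with
\[
\beta\sim N\big(\Delta_k,\ t^{-1}(I-aa^\top)\big),\qquad\epsilon_i\sim N\big(\ip{X_i}{\Delta_l-\Delta_k}+\phi_l(X_i)\mathbf 1\{i\text{ is a scout}\},\ 1\big)
\]
for $i$ in a period $l\le k$. The scouts of period $k+1$ have standard normal errors. As always, $Y_i=\ip{X_i}\beta+\epsilon_i$.

\subsection*{Step 3: Comparison with an experiment without feedback}

Under $\QQ_K$, put $\beta^0=\beta-\Delta_K$, so that $\ip a{\beta^0}=0$. Condition on $\beta^0$ and the directions. The shuffled records of period $k$ are then i.i.d., with
\[
X\sim\vartheta\mu_k'+(1-\vartheta)\mu_k,\qquad Y=\ip X{\beta^0}+F+N(0,1).
\]
Here $F=f_k(X)$ for a scout and $F=\ip X{\Delta_k}$ otherwise. The definition of $f_k$ says exactly that $\E[F\mid X]=0$.

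The first prior of the theorem is this model with $F$ deleted. It has no feedback, and its parameter is $\beta^0$. Let $F'$ be a conditionally independent copy of $F$ given $X$. Both are bounded by $C\sigma_K(1+|z|)$, and $\sigma_K=o(1)$. So the $\chi^2$ divergence of one record under $\QQ_K$ from one record under the first prior is
\[
\E e^{FF'}-1\le\E\big[(FF')^2e^{|FF'|}\big]\le C\sigma_K^4 .
\]
We have $t\sigma_K^4=c_0^2p/t\le c_0^2$. Hence the two laws of the stamped data are within total variation distance $Cc_0$.

\subsection*{Step 4: Comparison with an experiment with feedback}

Define $\PP$ as follows. Draw $\beta\sim N(sa,t^{-1}(I-aa^\top))$, so that $\ip a\beta=s$. Run the periods in order, always with fresh standard normal errors. After the scouts of period $k$, draw $v_k$ from its conditional law given $\cH_k$ under $\QQ_k$. For each fixed $\beta$ this is an experiment with feedback, and it defines the second prior.

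The laws $\PP$ and $\QQ_0$ agree on $\cH_1$. Under $\QQ_k$, the errors that follow the scouts of period $k$ are fresh standard normals. So $\PP$ and $\QQ_k$ have the same transition from $\cH_k$ to $\cH_{k+1}$. By induction and the triangle inequality,
\begin{equation}\label{eq:hybrid}
\TV(\PP,\QQ_K)\le\sum_{k=1}^K\TV\big(\QQ_{k-1}|_{\cH_k},\ \QQ_k|_{\cH_k}\big).
\end{equation}

Fix $k$, and condition on $v_1,\dots,v_{k-1}$ and $N_1,\dots,N_k$. The covariates in $\cH_k$ are then independent, have the same law under $\QQ_{k-1}$ and $\QQ_k$, and are independent of $v_k$. Their projections on $E_k$ are $N(0,\kappa I)$ and are independent of their coordinates $g_i$.

Given these covariates and $v_k=v$, the passage from $\QQ_{k-1}$ to $\QQ_k$ only shifts Gaussian means. The mean of $\beta$ moves by $\delta_kv$. The mean of $\epsilon_i$ moves by $\varphi_i(g_i,\ip{X_i}v)$, where $\varphi_i(g,z)=-\delta_kz$ in periods before $k$, and $\varphi_i=\phi_k$ for the scouts of period $k$. In both cases $\varphi_i$ satisfies \eqref{eq:phi}. With $v,v'$ independent and uniform, the $\chi^2$ divergence of $\QQ_k|_{\cH_k}$ from $\QQ_{k-1}|_{\cH_k}$ satisfies
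\[
1+\chi^2=\E_{v,v'}\Big[e^{t\delta_k^2\ip v{v'}}\prod_i\E_{X_i}\exp\big(\varphi_i(g_i,\ip{X_i}v)\,\varphi_i(g_i,\ip{X_i}{v'})\big)\Big].
\]

Gebelein's inequality \cite{Geb} states that functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. Apply it given $g_i$, and use $e^x\le1+x+x^2e^{|x|}$. Each factor in the product is then at most
\[
1+C\sigma_k^2|\ip v{v'}|+C\sigma_k^4 .
\]
Put $y_k=t\sigma_k^2/\sqrt p$, so that $y_k\le c_0\rho^{2(K-k)}$ and $t\sigma_k^4\le y_k$. The variable $\sqrt p\,\ip v{v'}$ is sub-Gaussian with an absolute constant. Hence
\[
1+\chi^2\le e^{Cy_k}\,\E\exp\big(Cy_k\sqrt p\,|\ip v{v'}|\big)\le1+Cy_k .
\]
The $k$th term in \eqref{eq:hybrid} is therefore at most $C\sqrt{c_0}\,\rho^{K-k}$, and $\TV(\PP,\QQ_K)\le C\sqrt{c_0}$.

\subsection*{Step 5: Completing the proof}

Condition each prior on its parameter having norm at most $B$. This changes it by $o(1)$ in total variation, because $d/t\to0$ and $s\to0$. Both priors are then supported on $\mathcal P_{\rm sg}$. By Steps 3 and 4, the two laws of the stamped data are within total variation distance $C\sqrt{c_0}+o(1)$. This is at most $1/10$ for small $c_0$ and large $d$.\qed

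\end{document}
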